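# What the sign condition is worth in non-convex stochastic optimization, and the optimality of RMSProp

Claude

*Autonomous unpublished manuscript*

## Abstract

De, Mukherjee and Ullah proved that stochastic RMSProp reaches an $\epsilon$-critical point in $O(\epsilon^{-4})$ steps if, at every point, all the component gradients have the same signs. Under this condition a single sample gives the exact sign of every partial derivative of the objective. We ask whether that makes the optimization problem itself easier.

The answer depends on the dimension $d$. With the other parameters fixed, we give an algorithm that needs $O(\min\{d^{3/4}\epsilon^{-2},\,d^{3/10}\epsilon^{-13/5}\})$ oracle calls when $d=O(\epsilon^{-8})$. This improves on the $O(d\epsilon^{-2})$ of sign descent, and it beats $\epsilon^{-4}$ whenever $d=o(\epsilon^{-14/3})$.

We then show that in dimension of order $\epsilon^{-12}$ and above, every randomized algorithm needs $\Omega(\epsilon^{-4})$ calls on finite sums satisfying all the hypotheses of their theorem. In high dimensions the exact signs are therefore worth only a constant factor, and RMSProp is minimax optimal.

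## 1 Introduction

Consider the search for an approximately critical point of a finite sum $f=\frac1k\sum_{p=1}^k f_p$ on $\mathbb R^d$, using gradients of randomly chosen components. Suppose that $\nabla f$ is $L$-Lipschitz, the initial suboptimality is at most $\Delta$, and the component gradients have norm at most $\sigma$. For a target gradient norm $\epsilon$, write
$$D=\frac{L\Delta}{\epsilon^2},\qquad S=\frac{\sigma^2}{\epsilon^2}.$$
Gradient descent needs $O(D)$ exact gradients, and SGD needs $O(DS)$ stochastic ones [9].

De, Mukherjee and Ullah [5, Theorem 3.1] obtained the $O(DS)$ rate for RMSProp under a *sign condition*: at every $x$, the vectors $\nabla f_1(x),\dots,\nabla f_k(x)$ lie in one orthant. They use it to control the correlation between the preconditioner and the current sample. Later analyses of adaptive methods, such as [6, 17], work without it.

The condition also gives an algorithm $d$ noiseless bits with every sample. Sign descent [2, 14] can use these to reach criticality in $O(dD)$ steps, however large $\sigma$ is. Ramdas and Singh [12] had observed a similar benefit of sign-preserving noise in convex optimization. One might therefore expect a better use of the signs to remove the factor $S$ at little or no cost in the dimension.

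The lower bounds we know of do not rule this out. Arjevani et al. [1] prove an $\Omega(DS)$ bound under bounded variance, but for general algorithms they use a random rotation, which does not preserve the sign condition. The finite-sum bounds of [8, 11] do not impose the condition. The bound of Tao, Yu and Zhang [15] for SignSGD concerns that particular algorithm.

**A summary of our contributions.**

- We show that under the sign condition $O(D\min\{d^{3/4},(dS)^{3/10},S,k\})$ oracle calls suffice. The first two bounds come from a new algorithm, and the first uses nothing but the signs. Sign descent improves on SGD only for $d\ll S$. Our algorithm does so for all $d\ll S^{7/3}$.
- For $D\le S$ and $d\ge (DS)^3$, we show that the complexity is $\Theta(D\min\{k,S\})$, which RMSProp attains. For $D^5S\le d\le (DS)^3$ we prove a lower bound of $\Omega((dDS)^{1/4})$. Both lower bounds hold for arbitrary randomized algorithms.

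**Remark.** Our algorithm combines the backtracking step of Rprop [13] with the exponentially distributed step lengths of Zhang and Cutkosky [18]. Randomization was already known to speed up the search for critical points in one dimension [4].

The lower bound borrows the chain structure of [3], the placement of noise at the front of the chain from [1], and the division of coordinates among components from [8]. It also uses a smoothed maximum with offsets, as in the parallel lower bounds of [7, 10]. The new step is to rescale the chain by that maximum, so that the signs describe only the scale.

## 2 Notations and Pseudocodes

The norm $\|\cdot\|$ is Euclidean. For $A\subseteq[d]$, the vector $v_A$ agrees with $v$ on $A$ and is zero elsewhere.

**Definition 1. The sign function.** As in [5], $\operatorname{sign}(v)_i$ is $1$ if $v_i\ge0$ and $-1$ otherwise.

**Definition 2. Admissible sums.** A sum $f=\frac1k\sum_p f_p$ of differentiable functions is *admissible* if:

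1. $\nabla f$ is $L$-Lipschitz;
2. $\operatorname{sign}(\nabla f_p(x))$ does not depend on $p$, for every $x$;
3. $\|\nabla f_p(x)\|\le\sigma$ for all $p$ and $x$;
4. $f$ has a minimizer and $f(0)-\min f\le\Delta$.

The common sign vector equals $\operatorname{sign}(\nabla f(x))$. Condition 1 implies the one-sided smoothness inequality used in [5], so admissible sums satisfy all the hypotheses of their theorem.

**Definition 3. The oracle.** Called at $x$, the oracle returns $\nabla f_p(x)$ for a fresh uniform $p\in[k]$. An algorithm may choose its queries as any measurable function of earlier answers and its own randomness. Its output is one of its queries.

**Algorithm 1: RMSProp, in the form studied in [5]**

```
Input: step size α, decay β₂ in [0,1), shift ξ > 0
x ← 0, v ← 0
for t = 1, 2, ...
    g ← oracle(x)
    v ← β₂ v + (1 − β₂)(g² + ξ)          (coordinatewise)
    x ← x − α g / √v
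```

**Algorithm 2: Sign descent with retraction**

```
Input: step sizes h > 0 and η ≥ 0, phase length K, a multiple T of K
x ← 0
repeat T/K times
    s ← sign(oracle(x)),  A ← {1, ..., d}
    repeat K times
        draw θ from the exponential distribution with mean 1
        y ← x − θ h s_A
        g ← oracle(y)
        B ← { i in A : sign(g)_i ≠ s_i },  A ← A \ B
        x ← y + h s_B − η g_A
return one of the T points y, chosen uniformly at random
```

A coordinate whose sign has changed is pulled back by $h$ and then frozen until the phase ends.

## 3 Convergence Guarantees and Lower Bounds under the Sign Condition

We assume $D,S\ge1$ throughout. We first record the benchmark. Its $S$ part is the result of [5]. Its $k$ part follows because the sign condition implies strong growth, whose effect on SGD is well known [16].

**Theorem 3.1. The rate of RMSProp (Proof in subsection A.1).** Let $f$ be admissible and put $\kappa=\frac{\sigma^2+\xi}{(1-\beta_2)\xi}$. For a suitable constant step size and any $T\ge2\kappa D\min\{k,S\}$, Algorithm 1 satisfies
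$$\frac1T\sum_{t\le T}\mathbb E\|\nabla f(x_t)\|^2\le\epsilon^2.$$

For $\xi=\sigma^2$ and fixed $\beta_2$, the factor $\kappa$ is a constant. The next theorem shows that the signs allow a faster method unless $d$ is large.

**Theorem 3.2. The signs help in moderate dimensions (Proof in subsection A.2).** Let $f$ be admissible. With suitable parameters, the output $\hat y$ of Algorithm 2 satisfies $\mathbb E\|\nabla f(\hat y)\|\le\epsilon$ after

- **(a)** $O(d^{3/4}D)$ oracle calls, with $\eta=0$;
- **(b)** $O((dS)^{3/10}D)$ oracle calls, provided $d\le S^4$.

**Remark.** Part (a) uses only $\operatorname{sign}(\nabla f)$, and needs neither bounded nor unbiased samples. The proviso in (b) costs nothing, since Theorem 3.1 is better when $d>S^4$.

The saving comes from the retraction. With exponential step lengths, it cancels in expectation the first-order damage done by coordinates moving the wrong way. Each coordinate then pays a second-order error once per phase, whereas in sign descent it pays at every step.

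Our main result is that some power of the dimension is unavoidable. We say that *$n$ calls are insufficient* if, for every algorithm making at most $n$ calls, there is an admissible sum on which, with probability at least $1/2$, all its queries have $\|\nabla f\|\ge3\epsilon$. This excludes both $\mathbb E\|\nabla f(\hat y)\|\le\epsilon$ and the criterion $\min_t\mathbb E\|\nabla f(x_t)\|^2\le\epsilon^2$ of [5].

**Theorem 3.3. The signs do not help in high dimensions (Proof in subsections A.3–A.5).** There are absolute constants $c,C>0$ such that the following hold whenever $C\le D\le S$.

- **(a)** If $d\ge(DS)^3$, then for every $k\ge1$, $cD\min\{k,S\}$ calls are insufficient for sums of at most $k$ components. This remains true if the algorithm chooses the component at each call.
- **(b)** If $D^5S\le d\le(DS)^3$, then $c\,(dDS)^{1/4}$ calls are insufficient for sums of at most $S$ components.

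Both statements remain true if the oracle also returns $p$ and $f_p(x)$.

Theorems 3.1 and 3.3(a) match up to a constant factor. If $L\Delta>\sigma^2$, we can apply Theorem 3.3 with $\Delta$ reduced to $\sigma^2/L$. Hence the order $\epsilon^{-4}$ is optimal for all fixed $L,\Delta,\sigma$.

**Remark.** The lower bound does not rest on the convention $\operatorname{sign}(0)=1$. A variant described at the end of subsection A.5 works for the three-valued sign.

## 4 Conclusion

The sign condition removes all dependence on the noise level at a cost of at most $d^{3/4}$. In polynomially large dimension it gives no improvement over the usual stochastic rate, and the RMSProp guarantee of [5] is the best possible under its own hypotheses.

We have not located the transition exactly. For fixed large $D$ and growing $S$, the signs stop helping somewhere between $d\asymp S^{7/3}$ and $d\asymp S^3$. This is the gap between the exponents $3/10$ and $1/4$ in Theorems 3.2 and 3.3. We also leave open the optimal dependence on $\Delta$ when $L\Delta\gg\sigma^2$.

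# Appendix

## A Proofs of the upper and lower bounds

### A.1 Proving the rate of RMSProp (Proof of Theorem 3.1)

The entries of $v_t^{-1/2}$ lie between $\mu_-=(\sigma^2+\xi)^{-1/2}$ and $\mu_+=((1-\beta_2)\xi)^{-1/2}$. Every product $\partial_if(x_t)\,g_{t,i}$ is nonnegative, so
$$\langle\nabla f(x_t),g_t/\sqrt{v_t}\rangle\ge\mu_-\langle\nabla f(x_t),g_t\rangle.$$
Put $\vartheta=\min\{k,S\}$ and $\alpha=\mu_-/(L\vartheta\mu_+^2)$. Smoothness gives
$$\mathbb Ef(x_{t+1})\le\mathbb Ef(x_t)-\alpha\mu_-\Big(\mathbb E\|\nabla f(x_t)\|^2-\frac{\mathbb E\|g_t\|^2}{2\vartheta}\Big).$$
For $T\ge2\kappa\vartheta D$, the average of the bracket over $t\le T$ is therefore at most $\epsilon^2/2$.

If $\vartheta=S$, the claim follows from $\|g_t\|^2\le S\epsilon^2$. If $\vartheta=k$, it follows from $\frac1k\sum_p\|\nabla f_p\|^2\le k\|\nabla f\|^2$, which holds because $\langle\nabla f_p,\nabla f_q\rangle\ge0$ for all $p,q$. ∎

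### A.2 Proving the rate of sign descent with retraction (Proof of Theorem 3.2)

**One step.** Let $A$ and $A'=A\setminus B$ be the active sets before and after a step. Let $x'$ be the new iterate, and put $a=\nabla f(y)_{A'}$. Condition on the past. Integration by parts against the density $e^{-\theta}$ gives
$$\mathbb Ef(y)=f(x)-h\,\mathbb E\langle\nabla f(y),s_A\rangle. \tag{1}$$
Since $B$ and $A'$ are disjoint, smoothness gives
$$f(x')\le f(y)+h\langle\nabla f(y),s_B\rangle-\eta\langle a,g\rangle+\tfrac L2\big(h^2|B|+\eta^2\|g_{A'}\|^2\big). \tag{2}$$
By the sign condition, $y$ determines $B$ and $A'$, and both $g$ and $\nabla f(y)$ have the signs $s$ on $A'$. Hence
$$\langle\nabla f(y),s_{A'}\rangle=\|a\|_1,\qquad \mathbb E\big[\|g_{A'}\|_1\mid y\big]=\|a\|_1,\qquad \|g_{A'}\|^2\le\sigma\|g_{A'}\|_1 .$$
Assume $L\sigma\eta^2\le h$. Combining these facts with (1) and (2),
$$\mathbb Ef(x')\le f(x)-\tfrac h2\mathbb E\|a\|_1-\eta\,\mathbb E\|a\|^2+\tfrac L2h^2\,\mathbb E|B|.$$
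Let $\overline{\mathbb E}$ denote expectation averaged over the $T$ steps. The sets $B$ within a phase are disjoint, so summing gives
$$\tfrac h2\overline{\mathbb E}\|a\|_1+\eta\,\overline{\mathbb E}\|a\|^2\le Q:=\frac\Delta T+\frac{Lh^2d}{2K}. \tag{3}$$

**The frozen coordinates.** Let $y_0,\dots,y_K$ be the queries of a phase, where $y_0$ is its starting point. Suppose coordinate $i$ is frozen after step $t$. Then zero lies between two terms of the sequence $\partial_if(y_0),\dots,\partial_if(y_t)$, and so
$$|\partial_if(y_t)|\le\sum_{u=1}^K|\partial_if(y_u)-\partial_if(y_{u-1})|.$$
The triangle inequality in $\ell_2$ now yields
$$\|\nabla f(y_t)-a_t\|\le L\sum_{u=1}^K\|y_u-y_{u-1}\|.$$
The update rule gives $\mathbb E\|y_u-y_{u-1}\|\le2h\sqrt d+\eta\,\mathbb E\|a_{u-1}\|_1$, with $a_0=0$. Using (3), we obtain
$$\mathbb E\|\nabla f(\hat y)\|\le\min\Big\{\frac{2Q}h,\sqrt{\frac Q\eta}\Big\}+2LKh\sqrt d+\frac{2LK\eta Q}{h}, \tag{4}$$
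where the square root is $+\infty$ if $\eta=0$.

**Part (a).** Take $\eta=0$, $K=\lceil d^{1/4}\rceil$, $h=\epsilon/(10Ld^{3/4})$ and $T\ge40d^{3/4}D$. The right side of (4) is at most $2\Delta/(hT)+5Lhd^{3/4}\le\epsilon$.

**Part (b).** Put $\Gamma=(dS)^{1/10}$, so that $1\le\Gamma\le\sigma/\epsilon$. Take
$$K=\lceil\Gamma\rceil,\qquad\eta=\frac1{4L\Gamma^3},\qquad h=L\sigma\eta^2,\qquad T\ge512\,\Gamma^3D.$$
Then $h\sqrt d=\epsilon/(16L\Gamma)$ and $Q\le\eta\epsilon^2/64$. The three terms of (4) are at most $\epsilon/8$, $\epsilon/4$ and $\epsilon/16$.

In both parts, rounding $T$ up to a multiple of $K$ at most doubles it. The number of calls is at most $2T$. ∎

### A.3 Constructing the hard sums (Proof of Theorem 3.3, first part)

From now on $C$ denotes an absolute constant, which may change from line to line. We prove the following normalized statement.

**Proposition A.1.** Let $N,k\ge1$, $n\ge N$ and $d\ge Cn^2N(N+k)$ be integers. There are random $C^1$ functions $\rho,f_1,\dots,f_k$ on $\mathbb R^d$ such that, with $f=\frac1k\sum_pf_p$, the following always hold.

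- **(i)** For all $x,i,p$ we have $\partial_i\rho(x)\ge0$, and $\partial_if_p(x)>0$ if and only if $\partial_i\rho(x)>0$.
- **(ii)** The functions $f$ and $\rho$ are nonnegative, have $C$-Lipschitz gradients and have a common minimizer. Also $f(0)+\rho(0)\le CN$.
- **(iii)** $\|\nabla\rho\|\le1$ and $\|\nabla f_p\|\le C\sqrt{N+k}$.

Moreover, consider an algorithm making at most $n$ queries, each answered with the value and gradient of $\rho$. Suppose fewer than $Nk/40$ of them are *component queries*, which also return the value and gradient of an $f_p$ of the algorithm's choice. Then:

- **(iv)** With probability at least $3/4$, every query has $\|\nabla f\|\ge1/60$.

This subsection constructs the functions and proves (i)–(iii).

**The random data.** Put $w=\lceil N/k\rceil$, $m=kw$ and $\mu=\lceil N\sqrt m\rceil$. Then $N\le m\le N+k$.

Arrange $Nm$ labels in $N$ *rows* of length $m$, and divide each row into $k$ *bundles* of size $w$. Assign the labels to distinct coordinates uniformly at random. Call these coordinates *secret*, and let $J$ be the set of them. Write $\Pi x\in\mathbb R^{N\times m}$ for the array of secret entries of $x$.

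Independently, draw i.i.d. offsets $o_1,\dots,o_d$ uniformly from $[0,1/\sqrt m]$.

**The wall.** Define
$$W(x)=\max\Big\{\langle\pi,x-o\rangle-\tfrac12\|\pi\|^2:\ 0\le\pi_i\le\tfrac1\mu,\ \ \sum_i\pi_i\le\mu,\ \ \pi_J=0\Big\}.$$
The maximizer $\pi(x)$ is the projection of $x-o$ onto the feasible set, and it equals $\nabla W(x)$. Thus $W\ge0$, $W(0)=0$, $\|\nabla W\|\le1$, and $\nabla W$ is $1$-Lipschitz.

Let $\operatorname{clip}$ denote projection onto $[0,1/\mu]$. Let $\lambda(x)$ be the largest $\lambda\ge0$ with
$$\sum_{i\notin J}\operatorname{clip}(x_i-o_i-\lambda)\ge\mu,$$
or $0$ if there is none. The optimality conditions give $\pi_i=\operatorname{clip}(x_i-o_i-\lambda(x))$ for $i\notin J$.

If $\lambda(x)>0$, then $\sum_i\pi_i=\mu$, and $x_i-o_i\ge\lambda(x)+\pi_i$ whenever $\pi_i>0$. So in all cases
$$W(x)\ge\mu\lambda(x). \tag{5}$$

We say that $x$ *exposes* a coordinate $i$, secret or not, if $x_i-o_i>\lambda(x)$. Unexposed coordinates contribute nothing to the sum above for $\lambda\ge\lambda(x)$. Deleting any of them from the wall therefore leaves $\lambda(x)$, $\pi(x)$ and $W(x)$ unchanged.

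**The chain.** Fix smooth nondecreasing functions $\phi,\omega:\mathbb R\to[0,1]$ as follows.

- $\phi$ equals $0$ on $(-\infty,-3]$, $(z+2)/20$ on $[-1,17]$, and $1$ on $[19,\infty)$.
- $\omega$ equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$.

Put $\psi(y)=\omega(y-1/4)$. For $z\in\mathbb R^{N\times m}$, let $y_\tau$ be the average of $\phi(z_{\tau j})$ over row $\tau$, and set $y_0=1$. For a given $p$, let $u_\tau$ be the same average over the $p$-th bundle of that row. Define
$$\gamma_\tau=\prod_{\nu=\tau}^N(1-\omega(y_\nu)),\qquad \tilde y_\tau=(1-\gamma_\tau)y_\tau+\gamma_\tau u_\tau,$$
$$F_p(z)=C_0N-\sum_{\tau=1}^N\big[\omega(y_\tau)+\psi(y_{\tau-1})\tilde y_\tau\big],$$
where the absolute constant $C_0$ is chosen below. The average over $p$ is
$$F(z)=C_0N-\sum_{\tau=1}^N\big[\omega(y_\tau)+\psi(y_{\tau-1})y_\tau\big].$$

We claim that each $F_p$ is nonincreasing in every entry. Call $\tau$ *open* if $y_{\tau-1}>1/2$ and $y_\nu<1/2$ for all $\nu\ge\tau$. At most one index is open.

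Treat the $y$'s and $u$'s as independent variables in $[0,1]$. Then $-\partial F_p/\partial u_\tau=\psi(y_{\tau-1})\gamma_\tau$ lies in $[0,1]$ and vanishes unless $\tau$ is open. With $\tilde y_{N+1}=0$,
$$-\frac{\partial F_p}{\partial y_\nu}=\omega'(y_\nu)+\psi(y_{\nu-1})(1-\gamma_\nu)+\psi'(y_\nu)\tilde y_{\nu+1}+\sum_{\tau\le\nu}\psi(y_{\tau-1})(u_\tau-y_\tau)\frac{\partial\gamma_\tau}{\partial y_\nu}.$$
Only an open $\tau$ can contribute to the last sum, and its contribution has absolute value at most $\omega'(y_\nu)$. The whole expression therefore lies in $[0,C]$. The chain rule gives
$$\nabla F_p\le0,\qquad\|\nabla F_p\|_1\le CN,\qquad\|\nabla F_p\|\le C\sqrt{\frac Nm+\frac1w}=C\sqrt{\frac{N+k}m}. \tag{6}$$

Partial derivatives in entries outside $[-3,19]$ vanish, so $|\langle z,\nabla F_p\rangle|\le CN$. Choose $C_0$ large enough that
$$N\le F_p\le CN,\qquad N\le F_p-\langle z,\nabla F_p\rangle\le CN. \tag{7}$$

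As a function of $y$, the function $F$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. The Jacobian of $z\mapsto y$ has norm at most $C/\sqrt m$. The second derivatives of the $y_\tau$ contribute a diagonal matrix with entries $O(1/m)$. Hence
$$\|\nabla^2F\|\le C/m. \tag{8}$$

**The functions.** Let
$$b(x)=\max\{-\langle v,x\rangle-\tfrac12\|v\|^2:\ v\ge0,\ \|v\|\le1\}.$$
This function is nonnegative and vanishes for $x\ge0$. Its gradient is $1$-Lipschitz and nonpositive, and is supported on the negative entries of $x$. The norm of the gradient is $\min\{\|x^-\|,1\}$, where $x^-$ is the negative part of $x$. Set
$$\rho(x)=1+\frac{\sqrt m}{\mu}W(x),\qquad z(x)=\frac{\sqrt m\,\Pi x}{\rho(x)},\qquad f_p(x)=\rho(x)F_p(z(x))+b(x).$$
Both the norm and the Lipschitz constant of $\nabla\rho$ are at most $1/N$. Differentiating,
$$\nabla f_p=\sqrt m\,\Pi^\top\nabla F_p(z)+\big(F_p-\langle z,\nabla F_p\rangle\big)\nabla\rho+\nabla b. \tag{9}$$

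**Proof of (i) and (iii).** The first and third terms of (9) are nonpositive. They are supported on secret or negative coordinates, where $\nabla\rho$ vanishes. The coefficient of $\nabla\rho\ge0$ is positive by (7). This proves (i). Statement (iii) follows from (6), (7) and (9).

**Proof of (ii).** The gradient of $f$ is locally Lipschitz. With $M=\sqrt m\,\Pi-z\nabla\rho^\top$, we have almost everywhere
$$\nabla^2f=\rho^{-1}M^\top\nabla^2F\,M+\big(F-\langle z,\nabla F\rangle\big)\nabla^2\rho+\nabla^2b.$$
Rows of $M$ corresponding to entries of $z$ outside $[-3,19]$ do not contribute. The remaining matrix has norm at most $\sqrt m+19\sqrt{Nm}/N\le20\sqrt m$. By (7) and (8), $\|\nabla^2f\|\le C$.

The point equal to $19/\sqrt m$ on $J$ and $0$ elsewhere minimizes $\rho$, $F(z(x))$ and $b$ simultaneously. So it also minimizes $f$. Finally, $\rho(0)=1$ and $f(0)\le CN$.

### A.4 Hiding the chain (Proof of Theorem 3.3, second part)

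We now prove statement (iv) of Proposition A.1.

**Lemma A.2.** If $y_N<3/4$ at $z(x)$, then $\|\nabla f(x)\|\ge1/60$.

*Proof.* On the negative coordinates of $x$, all terms of (9) are nonpositive. So $\|\nabla f\|\ge\|\nabla b\|$, and we may assume $\|x^-\|<1/4$.

Let $\tau$ be the first index with $y_\tau<3/4$. Then $-\partial F/\partial y_\tau\ge\psi(y_{\tau-1})=1$. In row $\tau$, at most $15m/19$ entries of $z$ exceed $17$. An entry below $-1$ comes from a coordinate of $x$ below $-1/\sqrt m$, and there are at most $m/16$ of those.

Thus at least $m/9$ entries of the row lie in $[-1,17]$. Each gives a partial derivative of $f$ that is at most $-1/(20\sqrt m)$. ∎

**A simulated oracle.** On the open set where $y_\nu<1/4$ for all $\nu\ge\tau$, the function $F_p$ equals
$$F_p^{(\tau)}=C_0N-\sum_{\nu<\tau}\big[\omega(y_\nu)+\psi(y_{\nu-1})\tilde y_\nu\big]-\psi(y_{\tau-1})u_\tau,$$
with the products $\gamma_\nu$ stopped at index $\tau-1$. This function involves only the rows before $\tau$ and the $p$-th bundle of row $\tau$.

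Put $r=\lceil k/40\rceil$. A query preceded by exactly $j$ component queries has *stage* $1+\lfloor j/r\rfloor$, which is at most $N$. The simulator answers a query of stage $\tau$ using the true $\rho$, but with $F_p^{(\tau)}$ in place of $F_p$.

The simulator knows the offsets and accesses the labelling in two ways. It can *locate* a label, learning its coordinate. It can also *probe* a coordinate not seen before, learning its label or that it has none.

To evaluate the wall at $x$, it scans the coordinates in decreasing order of $x_i-o_i$, probing them when necessary. It stops when the next value is at most the threshold $\lambda$ computed from the coordinates already scanned. That threshold never exceeds $\lambda(x)$, and equals $\lambda(x)$ once all exposed coordinates have been scanned. So exactly the exposed coordinates are scanned. For a component query, it then locates the labels appearing in $F_p^{(\tau)}$.

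The next two lemmas concern the run against this simulator. Fix $q=8^{-40}/(80e)$. The constant in the assumption on $d$ is taken large in terms of $q$. In particular, $Nm\le qd/2$.

**Lemma A.3.** With probability at least $7/8$, the simulator makes at most $qd$ probes.

*Proof.* Condition on the labelling and on the algorithm's randomness. Put $\delta=q/(96n\sqrt m)$. Since $n\ge N$, we have $\delta<1/\mu$.

A non-secret coordinate $i$ is exposed exactly when $\pi_i>0$. At each query, at most $\mu/\delta$ coordinates have $\pi_i>\delta$. It remains to count those first exposed with $0<\pi_i\le\delta$.

Fix $i\notin J$, a point $x$, and all offsets except $o_i$. Let
$$H(\lambda)=\sum_{j\notin J\cup\{i\}}\operatorname{clip}(x_j-o_j-\lambda).$$
This function is continuous, piecewise linear and nonincreasing. Wherever its value is not a multiple of $1/\mu$, some summand lies strictly between $0$ and $1/\mu$, so its slope is at most $-1$. The interval $[\mu-\delta,\mu)$ contains no such multiple. Hence $I=H^{-1}([\mu-\delta,\mu))$ is an interval of length at most $\delta$.

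If $0<\pi_i\le\delta$, then $x_i-o_i=\lambda(x)+\pi_i$, and either $\lambda(x)=0$ or $\lambda(x)\in I$. This confines $o_i$ to a set of measure at most $3\delta$, determined by $x$ and the other offsets.

Now consider the run in which $i$ is deleted from the wall. Its queries are independent of $o_i$. They agree with the original queries up to and including the first one that exposes $i$. So the probability that $i$ is first exposed with $\pi_i\le\delta$ is at most $3n\delta\sqrt m$.

The expected number of non-secret coordinates ever exposed is therefore at most
$$3n\delta\sqrt m\,d+\frac{n\mu}\delta\le\frac{qd}{32}+\frac{192\,n^2Nm}{q}\le\frac{qd}{16}.$$
By Markov's inequality, this number is at most $qd/2$ with probability at least $7/8$. Secret coordinates account for at most $Nm\le qd/2$ further probes. ∎

**Lemma A.4.** With probability at least $7/8$, the first $\lfloor qd\rfloor$ probes find fewer than $m/40$ labels of each row.

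*Proof.* Condition on the offsets and on the algorithm's randomness. Given the lookups made so far, the unseen labels are uniformly placed among the unseen coordinates. During the probes in question there are at least $d-qd-Nm\ge d/2$ unseen coordinates. Each probe thus finds a label of a given row with conditional probability at most $2m/d$.

For $j=\lceil m/40\rceil$, the probability of at least $j$ such finds is at most
$$\binom{\lfloor qd\rfloor}{j}\Big(\frac{2m}d\Big)^j\le(80eq)^j\le8^{-m}.$$
Since $m\ge N$, a union bound over the rows gives $N8^{-m}\le1/8$. ∎

**Proof of (iv).** The conclusions of Lemmas A.3 and A.4 both hold with probability at least $3/4$. On this event, take a query $x$ of stage $\tau$ and a row $\nu\ge\tau$.

A coordinate of that row exposed by $x$ was either located at an earlier query or found by a probe. There are at most $(r-1)w<m/40$ of the first kind and fewer than $m/40$ of the second.

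By (5), every unexposed coordinate satisfies
$$x_i\le o_i+\lambda(x)\le\frac1{\sqrt m}+\frac{W(x)}\mu=\frac{\rho(x)}{\sqrt m}.$$
If it is secret, its entry of $z$ is thus at most $1$, and $\phi(1)=3/20$. Consequently
$$y_\nu\le\frac1{20}+\frac3{20}<\frac14\qquad\text{for all }\nu\ge\tau.$$

So $F_p$ and $F_p^{(\tau)}$ agree near $z(x)$, and the simulated answer is the true one. By induction on the queries, the simulated and true runs coincide. Every query has $y_N<1/4$, and Lemma A.2 completes the proof of Proposition A.1. ∎

### A.5 Choosing the parameters (Proof of Theorem 3.3, last part)

Let $c_1>0$ be a small absolute constant, and put $N=\lfloor c_1D\rfloor$. We take the constant in the hypothesis $D\ge C$ large enough that $N\ge1$.

**Part (a).** Apply Proposition A.1 with $k'=\min\{k,\lfloor c_1S\rfloor\}$ components and $n=Nk'$. Its dimension requirement holds for small $c_1$, because
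$$n^2N(N+k')\le2c_1^6(DS)^3\le 2c_1^6d.$$
The component gradients have norm at most $C\sqrt{c_1S}$. Statement (iv) applies to every algorithm making fewer than $Nk'/40$ calls, and this number is of order $D\min\{k,S\}$.

**Part (b).** Apply Proposition A.1 with
$$k=\Big\lfloor c_1\sqrt{d/(D^3S)}\Big\rfloor,\qquad\ell=\Big\lfloor\sqrt{c_1S/k}\Big\rfloor,\qquad n=Nk\ell.$$
The assumed range of $d$ gives $N\le k\le c_1S$, so $\ell\ge1$. The dimension requirement holds because $n^2N(N+k)\le2c_1^6d$.

Form a new sum with $k\ell\le S$ components. The first $k$ are $\ell f_p+\rho$, and all the others equal $\rho$. Their gradients have norm at most $C\sqrt{c_1S}$, and by (i) they are positive in exactly the same coordinates. The average is $f+\rho$, and (i) also gives $\|\nabla(f+\rho)\|\ge\|\nabla f\|$.

A call to the new oracle requires a component query with probability $1/\ell$. Suppose the algorithm makes at most $n/160$ calls. By Markov's inequality, it needs $Nk/40$ or more component queries with probability at most $1/4$. Apply (iv) to the algorithm stopped just before that happens. With probability at least $1/2$, all its queries have gradient norm at least $1/60$. Finally,
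$$n\asymp D\sqrt{kS}\asymp(dDS)^{1/4}.$$

**Rescaling.** In either part, let $C_1$ be an absolute bound on the Lipschitz constant of the gradient of the average. Replace every component $G$ by
$$x\mapsto180\,\epsilon R\;G(-x/R),\qquad R=180\,C_1\epsilon/L.$$
After this reflection, all component gradients are negative in exactly the same coordinates. This is the sign condition.

The average has an $L$-Lipschitz gradient and a minimizer. For small $c_1$, its initial gap is at most $CN\epsilon^2/L\le\Delta$, and the component gradients have norm at most $C\epsilon\sqrt{c_1S}\le\sigma$. So the sum is admissible.

The gradient bound $1/60$ becomes $3\epsilon$. Averaging over the labelling and the offsets gives, for each algorithm, a fixed sum on which it fails with probability at least $1/2$. ∎

**Remark (the three-valued sign).** In the definition of $\rho$, add the known function $\frac1d\sum_i\log(1+e^{-x_i})$ to $W$. It is nonnegative, is less than $1$ at the origin, and has a gradient whose norm and Lipschitz constant are at most $1$. The estimates and the simulation therefore change only in their constants.

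Now $\partial_i\rho<0$ on every secret or negative coordinate. By (9), $\partial_if_p$ is positive, zero or negative exactly when $\partial_i\rho$ is. Theorem 3.3 thus also holds with $\operatorname{sign}(0)=0$, provided condition 4 of Definition 2 is read as $f(0)-\inf f\le\Delta$.
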